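# Takens without Trajectories: Recovering Hidden Koopman Dynamics and Growth from Distribution Snapshots of a Single Gene

Claude

*Autonomous unpublished manuscript*

## Abstract

Population snapshots omit both the pairing of cells across time and every variable that is not measured. Koopman and Mori–Zwanzig models are fitted to such data without a guarantee that the data determine the hidden dynamics. We prove such a guarantee for deterministic nonlinear flows. The upper tails of the histograms of one scalar observable contain an exact time series along one hidden trajectory. If this trajectory is dense, or, for analytic models, lies in no proper analytic subset, then for a generic initial population the histograms determine the state space, the flow, the growth rate, the population and the observable. Uniqueness holds up to a change of coordinates, among all nondegenerate models of any dimension. The hypotheses hold for generic analytic gradient landscapes and for broad classes of chaotic flows. In the analytic case, an arbitrarily short time window suffices, and equally spaced snapshots determine the one-step dynamics however large their gap. An estimator based on exceedance counts recovers the hidden time series at the minimax rate.

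## 1 Introduction

Sequencing destroys the cell it measures. A time-course experiment therefore returns a distribution at each time and no trajectories. It also measures only part of the state, and cells divide and die at unknown rates. Weinreb et al. (2018) identified hidden variables, rotational motion and unknown growth as basic obstacles to inferring dynamics from snapshots.

Lu et al. (2026) introduced KoopCell, which learns a Koopman representation from unpaired snapshots, and KoopCell-M, which adds hidden memory. Their convergence theorem concerns features of the full state. It assumes that the marginals determine the propagator and that the fitted propagators are stable. It does not address whether hidden variables can be recovered. Wang et al. (2026) find experimentally that a few autonomous hidden coordinates improve the inferred temporal coupling, and attribute this to the modeling prior. For trajectory data, the theorem of Takens (1981) justifies reconstructing hidden variables. It needs repeated measurements of the same individual, which snapshots do not supply.

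In this work, we prove a Takens theorem for snapshots. Cells in which an observable is nearly maximal lie near one point of the state space, so counting them measures the hidden density at that point. Density ratios are carried along the flow. Ratios of successive counts are therefore the values of one fixed function along the backward orbit of that point. Our contributions are the following.

- **Identification.** Histograms of one gene determine an unknown flow on an unknown manifold, together with its growth rate (Theorem 3.4). Genes that are never measured in the same cell have a determined joint law across genes and times.
- **Scope.** We verify the hypotheses for generic gradient landscapes, ergodic flows and non-resonant Axiom A flows (Corollary 3.5). A second argument covers compactly supported populations in $\mathbb R^n$ (Theorem 3.7).
- **Estimation.** The hidden time series can be estimated as fast as if the full state were measured. This gives a consistent estimator of the Koopman operator from finite samples (Theorem 3.6).

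## 2 Preliminaries

**Problem Formulation and Notation.** A *model* consists of:

- a compact connected manifold $M\subset\mathbb R^K$ without boundary, of dimension $n\ge2$;
- a vector field $f$ with flow $F_t$, and a growth rate $g:M\to\mathbb R$;
- a finite measure $\mu_0$ with positive density;
- observables $h_1,\dots,h_G:M\to\mathbb R$, where $G=1$ is allowed.

The model is *smooth* ($C^\infty$) or *analytic* if all these objects are. The population solves $\partial_t\mu+\operatorname{div}(f\mu)=g\mu$, that is,
$$
\mu_t=P_t\mu_0,\qquad P_t\mu=(F_t)_\#\big(e^{\int_0^tg\circ F_s\,ds}\mu\big).
$$
The data are the one-dimensional measures $\nu_{i,t}=(h_i)_\#\mu_t$ for $t\in\mathcal T$, including their total masses. Everything else, including $M$ and $n$, is unknown. We consider three regimes, in which the conclusions hold at the times $\mathbb T$.

| Regime | Models | Observation times $\mathcal T$ | $\mathbb T$ |
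|---|---|---|---|
| W (window) | analytic | any infinite bounded set | $\mathbb R$ |
| S (sparse) | analytic | $\{0,\Delta,2\Delta,\dots\}$ | $\mathcal T$ |
| C (continuous) | smooth | $[0,\infty)$ | $\mathcal T$ |

**Koopman Evolution of Density Ratios.** The Koopman operator is $U(t)a=a\circ F_t$, with generator $L=f\cdot\nabla$. Put $\ell_t=\log(d\mu_t/d\mu_0)$. Since $P_t(a\mu)=(a\circ F_{-t})P_t\mu$ and $\mu_{t+s}=P_t(e^{\ell_s}\mu_0)$, we have
$$
\ell_{t+s}=\ell_t+\ell_s\circ F_{-t}. \tag{1}
$$
Botvinick-Greenhouse and Yang (2026) use this cancellation of Jacobians for fully observed densities.

**Admissible Models.** Some restriction on competing models is unavoidable (Example 4.3). We call a model *admissible* if it satisfies two open conditions.

- **(A1)** Each $h_i$ attains its maximum at a single point $\bar x_i$, with nondegenerate Hessian.
- **(A2)** For some $s_1,\dots,s_m\in\mathbb T$, the map $\Psi=(\ell_{s_1},\dots,\ell_{s_m})$ embeds $M$ in $\mathbb R^m$.

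**Analytic Density and Genericity.** An *analytic subset* of $M$ is a closed set that is locally the common zero set of finitely many analytic functions. A proper one has empty interior, because $M$ is connected. A set is *analytically dense* if no proper analytic subset contains it. This is much weaker than density: an orbit running from a source to a sink can have this property.

In regime C, a property holds for *generic* $\mu_0$ if it holds on a residual set of smooth positive densities. In regimes W and S, it must hold almost surely for
$$
\mu_0=e^u\mu_{\rm ref},\qquad u(x)=\sum_{\beta\in\mathbb N^K}\xi_\beta\,\frac{x^\beta}{\beta!}. \tag{2}
$$
Here $\mu_{\rm ref}$ is any positive analytic density, and the $\xi_\beta$ are independent and uniform on $[-\epsilon,\epsilon]$, for any $\epsilon>0$.

## 3 Methods

### 3.1 A Trajectory in the Tails of the Snapshots

**Proposition 3.1.** *Let an observable $h$ satisfy (A1), with maximum value $y^*$ at $\bar x$, and let $\nu_t=h_\#\mu_t$. Then $\nu_0(y^*-\varepsilon,\infty)\asymp\varepsilon^{n/2}$ as $\varepsilon\downarrow0$, and*
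$$
r_t:=\lim_{\varepsilon\downarrow0}\frac{\nu_t(y^*-\varepsilon,\infty)}{\nu_0(y^*-\varepsilon,\infty)}=e^{\ell_t(\bar x)},\qquad
\ell_s(F_{-t}\bar x)=\log\frac{r_{t+s}}{r_t}. \tag{3}
$$

*Proof.* In Morse coordinates, $\{h>y^*-\varepsilon\}$ is a ball of radius $\sqrt\varepsilon$ around $\bar x$. The quotient is the $\mu_0$-average of $e^{\ell_t}$ over this ball. The last identity is (1) evaluated at $\bar x$. ∎

The snapshots thus give the values of $\Psi$ along the *tracer orbit* $\mathcal O(\bar x)$, where $\mathcal O(x)=\{F_{-t}x:t\in\mathbb T\}$.

### 3.2 Identification of the Hidden System

**Assumption 3.2 (Regularity).** The following hold for some $\Delta>0$, which in regime S is the sampling gap.

1. There are finitely many equilibria, and they are the only periodic points of $F_\Delta$.
2. At each equilibrium, $DF_\Delta$ has simple eigenvalues different from $1$. The function $g-\operatorname{div}f$ takes distinct values at distinct equilibria.
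3. Condition (A1) holds, with $f(\bar x_i)\ne0$. In regime C, no $Lh_i$ vanishes on an open set.

**Assumption 3.3 (Dense tracer).** The orbit $\mathcal O(\bar x_1)$ is analytically dense in regimes W and S, and dense in regime C.

**Theorem 3.4 (Takens theorem for snapshots).** *Let $(M,f,g,h_1,\dots,h_G)$ satisfy Assumptions 3.2 and 3.3. For generic $\mu_0$, the model is admissible and has the following property.*

*If an admissible model of the same regularity, on any manifold $\tilde M$, has the same snapshots, then there is a diffeomorphism $\chi:M\to\tilde M$ with*
$$
\chi\circ F_t=\tilde F_t\circ\chi,\qquad \chi_\#\mu_t=\tilde\mu_t,\qquad \tilde h_i\circ\chi=h_i\qquad(t\in\mathbb T,\ i\le G).
$$
*The cumulative growth $\int_0^tg\circ F_s\,ds$ also corresponds under $\chi$ for $t\in\mathbb T$. In regimes W and C, $\chi_*f=\tilde f$ and $\tilde g\circ\chi=g$.*

The proof is in Appendices A.1–A.2. The competing model need not be generic or satisfy either assumption.

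The theorem determines the Koopman operators $U(t)$, $t\in\mathbb T$, up to a change of coordinates, and hence their spectra. It also determines the joint law of $(h_i(F_tX_0))_{i\le G,\,t\in\mathbb T}$ for $X_0$ drawn from the initial population. This law contains all temporal correlations and memory effects of the observed genes. In regime W, it includes every future snapshot.

We next verify the assumptions. The *multipliers* of an equilibrium are the eigenvalues of $DF_\Delta$, and those of a periodic orbit are the eigenvalues of its linearized return map. Call the equilibrium or orbit *non-resonant* if its multipliers satisfy no relation $\prod_i\kappa_i^{q_i}=1$ with integers $q_i$ not all zero.

**Corollary 3.5.** *Start from arbitrary observables of the required regularity, and replace each $h_i$ by $h_i+a_i\cdot x$. For almost all $a_i\in\mathbb R^K$, Theorem 3.4 applies in each of the following cases.*

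*(a) **Gradient landscapes** (regimes W and S, any $\Delta$). Here $f=-\nabla(V+v)$, where $V$ and $g$ are arbitrary analytic functions and $v$ is a random series as in (2). The claim holds almost surely in $v$.*

*(b) **Ergodic flows** (all regimes). Assumption 3.2(1)–(2) holds, and $F_\Delta$ preserves an ergodic probability measure equivalent to volume.*

*(c) **Non-resonant flows** (regime W). Assumption 3.2(1)–(2) holds, and the closure of almost every orbit contains a non-resonant equilibrium or periodic orbit. The latter holds for Axiom A flows whose equilibria and periodic orbits are non-resonant.*

The proof is in Appendix A.3. Case (a) allows any number of cell fates. Case (b) includes irrational flows on tori and geodesic flows in negative curvature, for all but countably many $\Delta$.

### 3.3 Estimation from Finitely Many Cells

Consider a smooth admissible model with $\mathbb T=\{0,\Delta,2\Delta,\dots\}$. At each time we observe an independent Poisson sample with intensity $N\nu_{1,t}$. Put $k=\lceil N^{4/(n+4)}\rceil$. Let $Y$ be the $k$-th largest value at time $0$, or $-\infty$ if there are fewer than $k$ values. Define $\hat r_0=1$ and
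$$
\hat r_t=\frac1k\,\#\{\text{values observed at time }t\text{ that exceed }Y\}\qquad(t>0).
$$

Substituting $\hat r$ into (3) gives estimates $\hat z_j$ of $z_j=\Psi(F_{-j\Delta}\bar x_1)$. The points $z_j$ are *paired* data for the map $T=\Psi\circ F_\Delta\circ\Psi^{-1}$, since $Tz_j=z_{j-1}$. Define $\hat Tz=\hat z_{j-1}$, where $\hat z_j$ is the point nearest to $z$ among $\hat z_1,\dots,\hat z_J$.

**Theorem 3.6.**

*(i) There is a constant $C$, depending only on the model, such that $\mathbb E|\hat r_t-r_t|\le Ce^{Ct}N^{-2/(n+4)}$.*

*(ii) Fix the number of snapshots and a time $t$ with $F_{-t}\bar x_1\ne\bar x_1$. No estimator of $r_t$ has risk $o(N^{-2/(n+4)})$ uniformly over a $C^2$-neighborhood of $\mu_0$. This holds even if it knows $f,g,h_1$ and observes full states.*

*(iii) If $\mathcal O(\bar x_1)$ is dense and $J=\lfloor c\log N\rfloor$ with $c>0$ small, then $\sup_{\Psi(M)}|\hat T-T|\to0$ in probability. Hence $a\circ\hat T\to a\circ T$ uniformly, in probability, for every continuous $a:\mathbb R^m\to\mathbb R$.*

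The proof is in Appendix A.4.

### 3.4 Concentrated Populations

An observable on $\mathbb R^n$ may have no maximum, and a population may occupy only a small region. Koopman eigenfunctions can then replace the tracer.

Let $f$ and a scalar $h$ be analytic on an open subset of $\mathbb R^n$, and let $g=0$. Let $\mu_0$ be a finite measure with compact support in the union of the basins $B_1,\dots,B_R$ of hyperbolic sinks $p_1,\dots,p_R$. Suppose that the eigenvalues $\lambda^r=(\lambda^r_1,\dots,\lambda^r_n)$ at each sink are rationally independent.

Poincaré's theorem (Arnold, 1988) gives analytic coordinates $z_i$ near $p_r$ with $z_i\circ F_t=e^{\lambda_i^rt}z_i$. This identity extends them to $B_r$. Near $p_r$, write $h=a_r+H_r(z)$ with $H_r(0)=0$. Call the system *regular* if:

- the values $a_r$ are distinct;
- every $\partial_iH_r(0)$ is nonzero, in which case we scale $z_i$ to make it $1$;
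- every moment $m_{r,\alpha}=\int_{B_r}z^\alpha d\mu_0$ is nonzero.

**Theorem 3.7.** *Two regular systems with the same snapshots on an infinite bounded set of nonnegative times have the same dimension, the same sink eigenvalues, and the same law of the path $(h(F_tX_0))_{t\ge0}$. The moment condition holds almost surely under (2) for any absolutely continuous $\mu_{\rm ref}$ that is compactly supported in the basins and charges each of them.*

The proof is in Appendix A.5.

## 4 Examples

The examples address three questions. **Q1.** Do the results cover an existing benchmark? **Q2.** Can Assumption 3.3 be dropped? **Q3.** Can arbitrary competing models be allowed?

**Example 4.1 (Duffing flow with hidden velocity).** Lu et al. (2026) study $\ddot q=-\frac12\dot q+q-q^3$ using snapshots that encode both $q$ and $\dot q$. The sinks $q=\pm1$ have rationally independent eigenvalues $\lambda=(-1\pm i\sqrt{31})/4$, with eigenvectors $(1,\lambda)$. Theorem 3.7 therefore applies to $h=q$. For a generic population inside the basins, histograms of position alone determine both spectra and the law of the trajectories, among regular systems.

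**Example 4.2 (A conserved quantity).** On the two-torus take $f=\partial_1$, $g=0$ and $h=\cos\theta_1+\cos\theta_2$, with $\Delta/\pi$ irrational. Assumption 3.2 holds, but the tracer stays on a circle.

Add $\varepsilon\eta$, where $\eta=\cos\theta_1\sin\theta_2$, to any admissible density $\mu_0$. The snapshots do not change, since $P_t\eta$ is odd in $\theta_2$ and $h$ is even. The model remains admissible for small $\varepsilon$. However, the coordinate-free quantity $\int\mu_\Delta^2/\mu_0$ has second derivative
$$
2\int(\mu_0P_\Delta\eta-\eta\mu_\Delta)^2/\mu_0^3>0
$$
at $\varepsilon=0$, because $\eta$ and $P_\Delta\eta$ have different zero sets. Identification therefore fails for every admissible $\mu_0$.

**Example 4.3 (Invisible stirring).** Take a linear flow $\dot\theta=\omega$ on a torus, with $g=0$, positive analytic $\mu_0$, and $h$ satisfying (A1). Dividing Fourier coefficients gives $\mu_0=\mu'*\kappa$, where $\kappa$ is a sufficiently concentrated product of Poisson kernels and $\mu'$ is positive and analytic.

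Start $(\theta,\zeta)$ from $\mu'\otimes\kappa$, let $\dot\theta=\omega$ and $\dot\zeta=c\,e_1/\kappa(\zeta)$, and observe $h(\theta+\zeta)$. The density $\kappa$ is stationary, so the snapshots equal the original ones for every $c$. The mean square initial velocity of the observed path tends to infinity with $c$. These competitors have the wrong path law for large $c$, and they are not admissible.

## 5 Related Work

**Identifiability from fully observed snapshots.** Guan et al. (2024) treat linear SDEs. Yu and Li (2026) identify nonlinear SDEs for a residual set of initial densities. They use a spanning condition on second-order jets, and Lemma A.3 is an all-orders analogue at a single point. The closest work is Botvinick-Greenhouse and Yang (2026), who recover a map by applying Takens' theorem to density ratios. They observe densities on a known manifold and, for time-ordered data, assume the embedding property that we prove in Lemma A.2. Here the densities and the manifold are both hidden.

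**Partial observation.** Zeng et al. (2016) recover the initial law of a known linear system from output marginals by tomographic and moment methods. Theorem 3.7 builds on their moment viewpoint. An et al. (2023) learn an observable when the law of the state process is known. Gu et al. (2025) assume ensemble observability, with a known observation map. To our knowledge, earlier work does not identify a hidden deterministic flow together with its observable and population.

**Embeddings, extremes and invariant sets.** Our genericity arguments follow Takens (1981) and Sauer et al. (1991). The link between extremes of an observable and local properties of a measure is standard in extreme value theory (Lucarini et al., 2016). Amerik et al. (2011) use multiplicatively independent multipliers to obtain Zariski-dense orbits in algebraic dynamics. Lemma A.5 is a real-analytic version of that idea.

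## 6 Conclusions

Unpaired histograms of a single observable contain a hidden trajectory, which exceedance counts estimate at the optimal rate. When this trajectory is sufficiently rich, hidden variables, rotation and growth are jointly identifiable. Two questions remain open: whether Assumption 3.3 holds for generic analytic vector fields without further structure, and how stably the observables and growth rate can be recovered.

## References

- E. Amerik, F. Bogomolov, M. Rovinsky. Remarks on endomorphisms and rational points. *Compositio Math.*, 2011.
- Q. An, Y. Kevrekidis, F. Lu, M. Maggioni. Unsupervised learning of observation functions in state space models by nonparametric moment methods. *Found. Data Sci.*, 2023.
- V. I. Arnold. *Geometrical Methods in the Theory of Ordinary Differential Equations*. Springer, 1988.
- J. Botvinick-Greenhouse, Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.
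- R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.*, 1975.
- A. Gu, E. Chien, K. Greenewald. Partially observed trajectory inference using optimal transport and a dynamics prior. *ICLR*, 2025.
- V. Guan et al. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729, 2024.
- W. Lu, Y. Zhang, K. Zhou, C. Ge, W. Lin, Q. Zhu. KoopCell: Koopman-based generative model for learning single-cell dynamics from distribution snapshots. arXiv:2609.33350, 2026.
- V. Lucarini et al. *Extremes and Recurrence in Dynamical Systems*. Wiley, 2016.
- H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.
- T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.
- F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
- Q. Wang, U. George, G. Jacobs. Learning hidden-state dynamics from unpaired snapshots with lift–project SDEs. arXiv:2611.00742, 2026.
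- C. Weinreb et al. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 2018.
- P. Yu, Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.
- S. Zeng, S. Waldherr, C. Ebenbauer, F. Allgöwer. Ensemble observability of linear systems. *IEEE Trans. Automat. Control*, 2016.

## A Theory

Section A.1 establishes three generic properties of the initial population, and Section A.2 uses them to prove Theorem 3.4. Sections A.3–A.5 prove the remaining results. Throughout, $S=F_{-\Delta}$.

### A.1 Generic initial populations

We use two facts repeatedly. First, by Hermite interpolation, polynomials of sufficiently large degree $d=d(m,k)$ realize arbitrary $k$-jets at any $m$ distinct points of $M$. Second, conditionally on its terms of degree above $d$, the series (2) is a fixed function plus a polynomial with an absolutely continuous law. It therefore suffices to prove statements for almost every polynomial perturbation of a fixed function.

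**Lemma A.1.** *Let $Y$ be an $m$-manifold and $\mathcal U$ a finite-dimensional vector space. Let $(a,b):Y\times\mathcal U\to\mathbb R^m\times\mathbb R^l$ be smooth, and affine and onto in $u$ for each $y$. If $Z\subset\mathbb R^l$ is null, then for almost every $u$ no $y$ satisfies both $a(y,u)=0$ and $b(y,u)\in Z$.*

*Proof.* The set $E=\{a=0\}$ is a manifold of dimension $\dim\mathcal U$, and $b|_E$ is a submersion. Hence $\{b\in Z\}$ is null in $E$, and its image under the smooth projection to $\mathcal U$ is null. ∎

**Lemma A.2 (Density ratios embed the state space).** *Under Assumption 3.2, the map $\Psi=(\ell_{j\Delta})_{j=1}^{2n+1}$ is an embedding for generic $\mu_0$.*

*Proof.* Multiplying $\mu_0$ by $e^u$ adds $u\circ S^j-u$ to $\ell_{j\Delta}$.

*Injectivity.* At an equilibrium, $\ell_\Delta=\Delta(g-\operatorname{div}f)$, so distinct equilibria are separated. Now let $x\ne y$ with $f(x)\ne0$. A nontrivial linear combination of the components of $\Psi(x)-\Psi(y)$ depends on $u$ through integration against
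$$
p(S_\#)(\delta_x-\delta_y),\qquad p(\zeta)=\sum_jc_j(\zeta^j-1)\ne0.
$$
The $S$-orbit of $x$ is infinite, so finitely supported measures on it can be identified with Laurent polynomials. The restriction of $\delta_x-\delta_y$ to this orbit is nonzero, and so is its product with $p$. By interpolation, $u\mapsto\Psi(x)-\Psi(y)$ is onto $\mathbb R^{2n+1}$. The pairs $(x,y)$ form a $2n$-manifold, so Lemma A.1 with $Z=\{0\}$ gives injectivity for almost every $u$.

*Immersion.* If $f(x)\ne0$, the points $x,Sx,\dots,S^{2n+1}x$ are distinct. Thus $u\mapsto d\Psi_x(v)$ is onto $\mathbb R^{2n+1}$ for every unit vector $v$. Lemma A.1 applies on the unit tangent bundle over $\{f\ne0\}$, which has dimension $2n-1$.

At an equilibrium, put $A=DS$ and $\beta=d\ell_\Delta$. By (1), the components of $d\Psi$ span the same space as $\beta,\beta A,\dots,\beta A^{2n}$. The perturbation adds $du\,(A-I)$ to $\beta$, and $A-I$ is invertible. Since $A$ has simple eigenvalues, almost every $\beta$ is cyclic.

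An injective immersion of a compact manifold is an embedding. In regime C this argument gives a dense set of $\mu_0$, and the embedding condition is open. ∎

**Lemma A.3 (Snapshots span all jets).** *In regimes W and S, under Assumption 3.2, generic $\mu_0$ has the following property. For every $i$ and $k$, the $k$-jets at $\bar x_i$ of the functions $e^{\ell_{j\Delta}}$, $j\ge0$, span all $k$-jets.*

*Proof.* Let $m$ be the dimension of the jet space. The points $S^j\bar x_i$, $0\le j<m$, are distinct, so the $k$-jets of $\mu_0$ at these points have a jointly absolutely continuous law. The jet of $\mu_{j\Delta}$ at $\bar x_i$ is a fixed invertible linear image of the jet of $\mu_0$ at $S^j\bar x_i$. These $m$ jets therefore form a basis almost surely. Division by $\mu_0$ preserves this property. ∎

**Lemma A.4 (Snapshots detect jumps).** *Let $\Sigma$ be a hypersurface transverse to $f$ at $x_0$. Say that a bounded measurable function $Q$ jumps at $x_0$ if, near $x_0$, it vanishes on one side of $\Sigma$ and is bounded below by a positive constant on the other. For a residual set of smooth $\mu_0$, no such $Q$ satisfies $\int Q\,d\mu_t=0$ for all $t\ge0$.*

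*Proof.* Choose coordinates $(s,y)$ centered at $x_0$, with $f=\partial_s$ and $\Sigma=\{s=0\}$. For large $j$, let $\mathcal Q_j$ consist of the functions with $|Q|\le j$ that are a.e. zero on one half of the box $\{|s|,|y|<1/j\}$ and a.e. at least $1/j$ on the other. This set is weak-* compact in $L^\infty$. Hence
$$
\mathcal B_j=\Big\{\mu\in L^1:\ \text{some }Q\in\mathcal Q_j\text{ has }\int Q\,dP_t\mu=0\text{ for all }t\ge0\Big\}
$$
is closed in $L^1$. It suffices to show that $\mathcal B_j$ has no interior in $C^\infty$.

Suppose that it contains a $C^\infty$-neighborhood of a smooth $\mu$. Then, for some $k$, it contains $\mu+\eta$ for all smooth $\eta$ of small $C^k$ norm. By closedness, the same holds for all small $\eta\in C^k$. Put $\delta=1/(4j)$ and take
$$
\eta=\varepsilon\,e^{\gamma(s,y)}a(s)b(y)\,ds\,dy,\qquad \partial_s\gamma=g,\qquad a(s)=(s+\delta)_+^{k+1}c(s).
$$
Here $b\ge0$ is a nonzero smooth bump supported in $|y|<1/j$. The smooth cutoff $c$ is supported in $(-2\delta,0)$ and equals $1$ near $-\delta$.

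For $0<t<2\delta$, applying $P_t$ replaces $a(s)$ by $a(s-t)$. Let $Q\in\mathcal Q_j$ correspond to $\mu+\eta$, and put $W(s)=\int Qe^\gamma b\,dy$. Then
$$
\varepsilon\int W(s)a(s-t)\,ds=-\int Q\,dP_t\mu .
$$
The right side is smooth in $t$, because $\mu$ is smooth. The distributional derivative of order $k+2$ of the left side is $\pm\varepsilon(k+1)!\,W(t-\delta)$ plus a continuous function. Thus $W$ agrees a.e. with a continuous function on $(-\delta,\delta)$. This is impossible, since $W$ vanishes on one side of $0$ and is bounded away from zero on the other. ∎

### A.2 Proof of Theorem 3.4

Choose $\mu_0$ as in Lemma A.2, so that the model is admissible. In regimes W and S, also impose Lemma A.3. In regime C, choose for each $i$ a countable dense subset $D_i$ of $\{Lh_i\ne0\}$. Impose Lemma A.4 at each $x_0\in D_i$, with $\Sigma$ the level set of $h_i$ through $x_0$. None of these conditions depends on the competing model.

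*Step 1: The tracer data agree.* In regime W, the moments of $\nu_{i,t}$ are analytic in $t\in\mathbb R$, and they determine these compactly supported measures. So in every regime the snapshots agree for all $t\in\mathbb T$.

The maxima of $h_i$ and $\tilde h_i$ agree, being the right endpoint of a common support. Proposition 3.1 then gives $\dim\tilde M=n$ and
$$
\ell_s(F_{-t}\bar x_i)=\tilde\ell_s(\tilde F_{-t}\tilde x_i)\qquad(s,t\in\mathbb T), \tag{4}
$$
where $\tilde x_i$ is the maximum point of $\tilde h_i$.

*Step 2: The state spaces agree.* Form $\Psi$ and $\tilde\Psi$ from the union of the two sets of lags in (A2). Both maps are embeddings. By (4), the set $\Psi^{-1}(\tilde\Psi(\tilde M))$ contains $\mathcal O(\bar x_1)$. This set is closed, and in regimes W and S it is analytic. By Assumption 3.3, it equals $M$.

Therefore $\chi=\tilde\Psi^{-1}\circ\Psi$ embeds $M$ in $\tilde M$. Its image is open, because the dimensions agree, and compact. Since $\tilde M$ is connected, $\chi$ is a diffeomorphism. It is analytic in regimes W and S. Equation (4) gives $\chi(F_{-t}\bar x_i)=\tilde F_{-t}\tilde x_i$ for every $i$ and every $t\in\mathbb T$.

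*Step 3: The flows agree.* For $s\in\mathbb T$, the identities
$$
\chi\circ F_{-s}=\tilde F_{-s}\circ\chi,\qquad \tilde\ell_s\circ\chi=\ell_s
$$
hold on $\mathcal O(\bar x_1)$, because $\mathbb T$ is closed under addition. By Assumption 3.3, they hold on $M$.

Identify the two manifolds through $\chi$. Then $\tilde x_i=\bar x_i$, and $\tilde\mu_t=e^w\mu_t$ for $t\in\mathbb T$, where $e^w=d\tilde\mu_0/d\mu_0$. Fix $i$ and omit it from the notation. Equality of the snapshots becomes
$$
\int\big(\psi(h)-e^w\psi(\tilde h)\big)\,d\mu_t=0\qquad(t\in\mathbb T) \tag{5}
$$
for every locally bounded Borel function $\psi$. It remains to prove that $\tilde h=h$ and $w=0$.

*Step 4: The observables and populations agree in regimes W and S.* Subtract the common maximum, so that $h,\tilde h\le-c\operatorname{dist}(\cdot,\bar x)^2$. Let $v$ be smooth and $k$ arbitrary. By Lemma A.3, $v$ differs from a finite combination of the $e^{\ell_{j\Delta}}$ by $O(\operatorname{dist}(\cdot,\bar x)^{k+1})$. Taking $\psi(y)=e^{\theta y}$ in (5) gives
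$$
\int\big(e^{\theta h}-e^{\theta\tilde h+w}\big)v\,d\mu_0=O(\theta^{-(k+1)/2})\qquad(\theta\to\infty).
$$
Since $k$ is arbitrary, the integral is $O(\theta^{-\infty})$, meaning that it decays faster than every power.

Apply this to $v=h-\tilde h$ and to $v=w$. With $A=\theta h$ and $B=\theta\tilde h+w$, we obtain
$$
\int(e^A-e^B)(A-B)\,d\mu_0=O(\theta^{-\infty}).
$$
The integrand is at least $(A-B)^2e^{\min(A,B)}\ge0$. On the coordinate ball of radius $\theta^{-1/2}$ around $\bar x$, both $A$ and $B$ are bounded below uniformly in $\theta$. Put $e=h-\tilde h$. After rescaling this ball,
$$
\int_{|z|\le1}\big(\theta\,e(\theta^{-1/2}z)-w(\theta^{-1/2}z)\big)^2dz=O(\theta^{-\infty}).
$$

Let $e_j$ and $w_j$ denote the homogeneous Taylor terms of degree $j$. We have $e_0=e_1=0$. The coefficient of $\theta^{-j/2}$ inside the square is $e_{j+2}-w_j$, and every such coefficient must vanish. Its two terms have different degrees, so each vanishes. By analyticity and connectedness, $\tilde h=h$ and $w=0$.

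*Step 5: The observables and populations agree in regime C.* Let $x_0\in D_i$ and $y_0=h(x_0)$. Suppose that $\tilde h(x_0)\ne y_0$. Take $\psi=\mathbf 1_{(y_0,y_0+\varepsilon)}$ with $0<\varepsilon<|\tilde h(x_0)-y_0|$. Near $x_0$, the integrand of (5) equals $\mathbf 1_{\{h>y_0\}}$, contradicting Lemma A.4. Since $D_i$ is dense in $M$, we conclude that $\tilde h=h$.

Now take $\psi=\mathbf 1_{(y_0,\infty)}$. The integrand becomes $(1-e^w)\mathbf 1_{\{h>y_0\}}$. If $w(x_0)\ne0$, this function or its negative jumps at $x_0$. Hence $w=0$.

*Step 6: The growth rates agree.* We now have $\tilde\mu_t=\mu_t$ and $\tilde F_t=F_t$ for $t\in\mathbb T$. The cumulative growth is the logarithm of the density of $(F_{-t})_\#\mu_t$ with respect to $\mu_0$, so it agrees as well. In regimes W and C, differentiation at $t=0$ gives $\tilde f=f$ and $\tilde g=g$. ∎

### A.3 Analytically dense orbits

**Lemma A.5.** *In regime W or S, the following holds for almost every $x$. If the closure of $\mathcal O(x)$ contains a non-resonant equilibrium, or, in regime W, a non-resonant periodic orbit, then $\mathcal O(x)$ is analytically dense.*

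*Proof.* No multiplier of a non-resonant equilibrium or periodic orbit equals $1$, so there are only countably many of them. Fix one. For an equilibrium $p$, put $\Sigma=M$ and $\Pi=S$. For a periodic orbit through $p$, let $\Sigma$ be an analytic transversal at $p$ and $\Pi$ its return map.

Let $I_x$ be the ideal of complex-valued analytic germs on $(\Sigma,p)$ that vanish on $\mathcal O(x)\cap\Sigma$ near $p$. It is invariant under composition with $\Pi$.

*Only countably many ideals occur.* By non-resonance, there are formal coordinates with $z_i\circ\Pi=\kappa_iz_i$ (Arnold, 1988). Let $\hat I=I_x\mathbb C[[z]]$, and let $\mathfrak m$ be the maximal ideal. Modulo $\mathfrak m^k$, composition with $\Pi$ is diagonal on monomials, with distinct eigenvalues $\kappa^\alpha$. Its invariant subspaces are therefore spanned by monomials.

It follows that every monomial occurring in an element of $\hat I$ lies in $\bigcap_k(\hat I+\mathfrak m^k)$. This intersection equals $\hat I$ by Krull's theorem. So $\hat I$ is generated by finitely many monomials, which leaves countably many possibilities. Finally, $I_x$ is the set of convergent elements of $\hat I$, by faithful flatness of completion (Matsumura, 1986, §8).

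*Exceptional orbits have nonzero ideals.* Suppose that $p$ lies in the closure of $\mathcal O(x)$, and that a proper analytic subset contains $\mathcal O(x)$. That subset has a nonzero local equation $\phi$ at $p$. For an equilibrium, $\phi\in I_x$. For a periodic orbit, every $(L^j\phi)|_\Sigma$ belongs to $I_x$. These germs cannot all vanish, because they determine the Taylor expansion of $\phi$ along the flow. Thus $I_x\ne0$.

*Exceptional points form a null set.* For each nonzero ideal $I$ that occurs, choose a nonzero element, represented on a connected neighborhood of $p$. Its zero set $Z_I$ is null in $\Sigma$. An exceptional orbit meets $\Sigma$ arbitrarily close to $p$, so it meets $Z_{I_x}$.

For an equilibrium, the meeting time can be taken rational in regime W, and it belongs to a countable set in regime S. For a periodic orbit, $x$ lies in the image of the null set $\mathbb R\times Z_I$ under the flow map $\mathbb R\times\Sigma\to M$. In both cases, the exceptional points lie in a countable union of null sets. ∎

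**Proof of Corollary 3.5.** We first check that Assumption 3.2(1)–(2) holds and that almost every $x$ has an orbit satisfying Assumption 3.3.

(a) Apply Lemma A.1 in local orthonormal frames, with $a$ the gradient of $V+v$ and $b$ its Hessian. Symmetric matrices with rationally dependent eigenvalues form a null set. So, almost surely, every critical point is nondegenerate and non-resonant, and there are finitely many.

Apply the lemma again to pairs of distinct points. Now $a$ consists of the two gradients, and $b$ is the difference of the two values of $g-\operatorname{div}f$. This shows that these values differ at distinct equilibria. A gradient flow has no other periodic points, and every backward orbit converges to an equilibrium. Lemma A.5 therefore applies.

(b) By Birkhoff's theorem, almost every $S$-orbit is dense.

(c) Apply Lemma A.5. For a $C^2$ Axiom A flow, almost every forward orbit equidistributes for a measure whose support is an attractor (Bowen and Ruelle, 1975). Each attractor contains an equilibrium or a periodic orbit.

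It remains to choose the observables. Let $Z\subset M$ be the null set consisting of the exceptional points and the equilibria. The pairs $(x,a)$ such that $x$ is a critical point of $h_i+a\cdot x$ form an affine bundle over $M$, of total dimension $K$. By Sard's theorem applied to the projection onto $a$, almost every $a$ gives a Morse function. The part of the bundle over $Z$ is null, so for almost every $a$ no critical point lies in $Z$.

The convex function $a\mapsto\max_x(h_i(x)+a\cdot x)$ is differentiable almost everywhere. Every maximizer is a subgradient, so the maximizer is unique for almost every $a$.

Finally, on each member of a countable base of open sets, the identity $Lh_i+a\cdot f\equiv0$ confines $a$ to a proper affine subspace. This proves Assumptions 3.2(3) and 3.3. ∎

### A.4 Proof of Theorem 3.6

(i) The measure $\nu_0$ may have atoms at lower values, but it has none near its maximum. Let $y(v)$ be its upper quantile at mass $v$, with $y(v)=-\infty$ for $v>\mu_0(M)$. Put $R_t(v)=\mu_t\{h_1>y(v)\}$.

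Grönwall's inequality gives $\|e^{\ell_t}\|_{C^2}\le Ce^{Ct}$. For small $v$, the set $\{h_1>y(v)\}$ has $\mu_0$-mass $v$. In Morse coordinates it is a centered ball of radius $O(v^{1/n})$. The linear term in the density of $(e^{\ell_t}-r_t)\mu_0$ integrates to zero over this ball. Hence
$$
|R_t(v)-r_tv|\le Ce^{Ct}v^{1+2/n},\qquad R_t(v)\le Ce^{Ct}v.
$$
After increasing $C$, both bounds hold for all $v\ge0$.

We may represent $Y$ as $y(\Gamma/N)$, where $\Gamma\sim\operatorname{Gamma}(k,1)$. Given $\Gamma$, the count $k\hat r_t$ is Poisson with mean $NR_t(\Gamma/N)$. Bounding the Poisson fluctuation, the fluctuation of $\Gamma/k$ and the bias gives
$$
\mathbb E|\hat r_t-r_t|\le Ce^{Ct}\big(k^{-1/2}+(k/N)^{2/n}\big).
$$
The choice of $k$ proves (i).

(ii) In coordinates centered at $F_{-t}\bar x_1$, multiply $\mu_0$ by $1+c\delta^2b(\cdot/\delta)$, where $b$ is a smooth bump with $b(0)=1$. For small $c$, the result stays in the given $C^2$-neighborhood. For small $\delta$, the quantity $r_t$ changes by $c\delta^2r_t$.

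The Kullback–Leibler divergence between the two Poisson samples of full states is $O(N\delta^{n+4})$ for each snapshot. With $\delta=N^{-1/(n+4)}$, the total divergence is bounded. Le Cam's two-point bound gives risk at least a constant times $\delta^2$.

(iii) Let $\varepsilon_N=\max_{j\le J}|\hat z_j-z_j|$. We have $r_t\ge e^{-Ct}$. By (i), the expected relative errors of all the required $\hat r_t$ sum to at most $C'e^{C'J}N^{-2/(n+4)}$. For small $c$, it follows that $\varepsilon_N\to0$ in probability.

Let $d_J=\max_{z\in\Psi(M)}\min_{1\le j\le J}|z-z_j|$, which tends to zero by density. If $\hat z_j$ is nearest to $z$, then $|z-z_j|\le d_J+2\varepsilon_N$. Therefore
$$
|\hat Tz-Tz|\le\varepsilon_N+\operatorname{Lip}(T)\,(d_J+2\varepsilon_N).\qquad∎
$$

### A.5 Proof of Theorem 3.7

For a polynomial $\psi$, the function $E(t)=\int\psi(h\circ F_t)\,d\mu_0$ is analytic near $[0,\infty)$. The data therefore determine it for all $t\ge0$. Write $[\cdot]_\alpha$ for the coefficient of $z^\alpha$. For large $t$, compactness of the support gives the absolutely convergent expansion
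$$
E(t)=\sum_r\sum_\alpha\sum_{k\le|\alpha|}\frac{\psi^{(k)}(a_r)}{k!}\,[H_r^k]_\alpha\,m_{r,\alpha}\,e^{t\,\alpha\cdot\lambda^r}.
$$
Each right half-plane contains finitely many exponents, so the coefficient of each exponential is determined.

The functionals $\psi\mapsto\psi^{(k)}(a)$ are linearly independent, and $\alpha\mapsto\alpha\cdot\lambda^r$ is injective. The data thus determine the array
$$
c(a_r,\alpha\cdot\lambda^r,k)=[H_r^k]_\alpha\,m_{r,\alpha},
$$
which is zero at all other arguments. Its entries with exponent $0$ give the values $a_r$.

We have $[H_r^k]_\alpha=0$ for $k>|\alpha|$, while $[H_r^{|\alpha|}]_\alpha=|\alpha|!/\alpha!$. Hence the eigenvalues at $p_r$ are exactly the numbers $\gamma$ for which the largest $k$ with $c(a_r,\gamma,k)\ne0$ is $1$. This also determines $n$. The entries with $k=|\alpha|$ then give $m_{r,\alpha}$, and those with $k=1$ give $H_r$.

The coordinates $z_i$ are closed under complex conjugation. By Stone–Weierstrass, their moments determine their compactly supported law on each basin. For large $t$,
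$$
h(F_tx)=a_r+H_r\big(e^{t\lambda^r}z(x)\big).
$$
Paths are analytic in $t$, so the entire path is the same function of $(r,z)$ in both systems. The path laws therefore agree.

For genericity, fix $r$ and $\alpha$. The complex measure $\sigma=z^\alpha\mathbf 1_{B_r}\mu_{\rm ref}$ is nonzero, so $\int q\,d\sigma\ne0$ for some real polynomial $q$. For large $d$, the tail $u_{>d}$ of (2) is small on the support, uniformly in the coefficients. Thus $\int q\,e^{u_{>d}}d\sigma\ne0$. Given this tail, $\int e^ud\sigma$ is an analytic function of $u_{\le d}$ whose derivative at $0$ in the direction $q$ is nonzero. It therefore vanishes with probability zero. There are countably many pairs $(r,\alpha)$, which completes the proof. ∎

**Limitations.** The dynamics are deterministic and autonomous. Exact identification uses infinitely many exact snapshots, and identifying growth uses their total masses. Assumption 3.3 is verified only for the classes in Corollary 3.5. The rate in Theorem 3.6 assumes noise-free measurements, and its constant grows exponentially with time. No rate is proved for the steps that use analytic continuation, or for recovering the observables and the growth rate. These steps may be severely ill-conditioned.
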